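# A Sharp Dimension Threshold for Computing the NPMLE in Mixtures of Regressions, under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric maximum likelihood estimator (NPMLE) for a mixture of regressions solves a convex problem. We determine how the cost of solving it grows with the dimension $p$ when the $n$ observations come from the model. The noise is Gaussian with known variance, the mixing measure lies in a fixed ball, and $p$ grows regularly and at most polylogarithmically in $n$. The design is subgaussian, efficiently samplable and nondegenerate on polynomials; Gaussian and uniform designs qualify, with or without an intercept. We show that the average log-likelihood can be maximized to any inverse polynomial accuracy in time $n^{O(1)}(\log n)^{O(p)}$, which is polynomial for $p=O(\log n/\log\log n)$. Our main result is a matching lower bound. Under the randomized exponential time hypothesis, if $p\log\log n/\log n\to\infty$, then time $(\log n)^{\Omega(p)}$ is necessary in the worst case over the true mixing measure. The bound applies to every estimator that returns a mixing measure with polynomially small Hellinger prediction error, although such error is statistically attainable in this range. The same threshold holds for Gaussian location mixtures with $p\le(\log n)^{3/2}$. The proof uses zero-knowledge encodings of linear size.

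**Keywords:** computational threshold, conditional gradient method, exponential time hypothesis, mixture of regressions, nonparametric maximum likelihood estimator (NPMLE), zero knowledge

## 1 Introduction

### 1.1 Mixture of regressions

In the mixture of linear regressions model, each observation has its own coefficient vector:
$$Y=X^\top\beta+Z,\qquad X\sim\mu,\quad \beta\sim G,\quad Z\sim N(0,1)\ \text{ independent}. \tag{1.1}$$
Here $\mu$ and $G$ are probability measures on $\mathbb R^p$. With $\phi$ the standard normal density, the conditional density of the response is
$$f_x^G(y)=\int\phi(y-x^\top\beta)\,\mathrm dG(\beta).$$
We observe $n$ independent pairs $(x_i,y_i)$ generated by an unknown $G^*$ in the class $\mathcal G$ of probability measures on the closed unit ball. Any other fixed radius and known noise level can be absorbed into the scale of the data.

An NPMLE maximizes
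$$\mathcal L_n(G)=\frac1n\sum_{i=1}^n\log f^G_{x_i}(y_i)$$
over $\mathcal G$. We call $G\in\mathcal G$ an *$\eta$-NPMLE* if it comes within $\eta$ of the maximum. Prediction error is measured by
$$\mathfrak H^2(G,G^*)=\iint\Big\{\sqrt{f_x^G(y)}-\sqrt{f_x^{G^*}(y)}\Big\}^2\,\mathrm dy\,\mathrm d\mu(x).$$

Jiang and Guntuboyina (2021) proposed the NPMLE as an estimator that is both computable and provably accurate. For bounded designs and fixed $p$, they obtained squared Hellinger errors of order $(\log n)^{p+1}/n$. To avoid grids, whose size is exponential in $p$, they used the conditional gradient method. Its convergence guarantee assumes that a nonconvex problem in $p$ variables is solved approximately at every step.

This leaves open how far the approach can be taken. Up to what dimension can the NPMLE, or any comparably accurate estimator of the mixing measure, be computed in polynomial time?

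### 1.2 Related work

The NPMLE goes back to Kiefer and Wolfowitz (1956), and its geometry to Lindsay (1983). Koenker and Mizera (2014) and Zhang et al. (2022) developed convex solvers over a prescribed set of support points. Polyanskiy and Sellke (2025) studied certified computation for univariate Gaussian location mixtures, and Zhang (2026) studied fast computation for exponential family mixtures.

Fitting finite mixtures is NP-hard on adversarially chosen data (Yi et al., 2014; Tosh and Dasgupta, 2018). Those results do not address samples from the model. Lower bounds for such samples typically restrict the class of algorithms or assume the hardness of an average-case problem. Examples concern nonspherical Gaussian mixtures (Diakonikolas et al., 2017; Bruna et al., 2021) and sparse regression mixtures (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Our bound covers all algorithms and rests on a worst-case assumption.

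For mixtures with $k$ components, Diakonikolas and Kane (2024) and Cao et al. (2026) gave density estimators under Gaussian design with cost polynomial in $p$, $k$ and the inverse accuracy. Tuan and Hiep (2026) did so for location mixtures. These estimators do not return a mixing measure. He and Cheng (2026) do return one, at the optimal rate, for location mixtures with fixed $k$. We know of no earlier matching bounds on the cost of a mixture NPMLE in growing dimension.

Our proof borrows from cryptography. The closest idea is that of Broadbent and Grilo (2022), who used locally simulatable proofs to show that consistency of local quantum marginals is hard. Proofs and circuits whose small parts reveal nothing appear in Kilian et al. (1997) and Ishai et al. (2003). Our construction follows the method of Ishai et al. (2007), which represents a proof by the views of virtual parties. It uses the multiplicative secret sharing of Chen and Cramer (2006), routing of packed secrets as in Damgård et al. (2010), and a zero test modeled on Ben-Sasson and Sudan (2008). Montanari (2015) studied the hardness of fitting a model to given moments. Packing bits into larger alphabets is a standard source of superexponential lower bounds (Lokshtanov et al., 2018).

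### 1.3 Main results

Suppose the design is regular (Assumption 2.1) and $p=p(n)$ is admissible, meaning that it grows regularly and at most polylogarithmically (Section 3.1). Fix $a>0$. We prove the following.

1. An $n^{-a}$-NPMLE can be computed with high probability in time $n^{O(1)}(\log n)^{O(p)}$ (Theorem 2.1).
2. Assume the randomized exponential time hypothesis and $p\log\log n/\log n\to\infty$. There is $c>0$ such that no algorithm running in time $(\log n)^{cp}$ returns, for every $G^*\in\mathcal G$, a mixing measure with Hellinger error $n^{-a}$. Nor can it return an $n^{-a}$-NPMLE (Theorem 3.1(a) and Corollary 3.1).
3. Under the assumptions of item 2, a mixing measure computed in polynomial time cannot even guarantee error $\exp\{-(\log n)^\gamma\}$, for any $\gamma>1/2$ (Theorem 3.1(b)).

The threshold for polynomial time is therefore
$$p\asymp\frac{\log n}{\log\log n}.$$
This is also the order at which $(\log n)^{p+1}/n$ stops tending to zero. The obstacle is not statistical, however: the NPMLE keeps a polynomial rate far beyond the threshold (Proposition 2.1). For designs in the unit ball, a polynomial rate is even attainable in polynomial time by an estimator that is not a mixture (Proposition 2.2). What is hard is producing the mixing measure.

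The lower bounds are our main contribution. They place no restriction on the support of the output or on its number of atoms.

The proof must generate samples from a mixing measure that encodes a satisfying assignment of a Boolean formula, without knowing the assignment. This is possible because $n$ samples reveal only the moments of a concentrated measure up to some degree $t$. We construct a measure whose moments up to degree $t$ can be obtained from the formula alone. At the same time, any measure matching its moments up to a much smaller degree reveals a satisfying assignment. To reach the threshold exactly, a formula of size $m$ must fit into $O(m/\log m)$ coordinates.

### 1.4 Notation and Organization

We write $P_G$ for the law of $(X,Y)$ in (1.1), $\mathbb B$ for the closed unit ball, and $[b]=\{1,\dots,b\}$. Total variation distance satisfies $\mathrm{TV}(P_G,P_{G'})\le\mathfrak H(G,G')$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal under $N(0,1)$ and satisfy
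$$e^{\theta y-\theta^2/2}=\sum_{j\ge0}\frac{\theta^j}{j!}\mathrm{He}_j(y),\qquad \mathbb E\,\mathrm{He}_j(\theta+Z)=\theta^j,\qquad \mathbb E\,\mathrm{He}_j(Z)^2=j!.$$

Algorithms are randomized Turing machines with access to the binary digits of the data. A *mixture estimator* is an algorithm that outputs a probability measure on $\mathbb R^p$. The output may be a list of rational atoms and weights, or a Boolean circuit that samples the measure.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 treats Gaussian location mixtures, and Section 5 concludes. The proofs are in the appendices.

## 2 Computation and accuracy of NPMLEs

### 2.1 Regular designs

**Assumption 2.1.** *The designs $\mu=\mu_p$ are* regular*: for an integer $B\ge1$ not depending on $p$, the following hold.*

*(i) $\mathbb E(X^\top u)^{2j}\le B^{2j}j!$ for all unit vectors $u$ and all $j\ge1$.*

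*(ii) Every coefficient of a homogeneous polynomial $P$ of degree $j\ge1$ is at most $(2p)^{Bj}\|P\|_{L^2(\mu)}$ in absolute value.*

*(iii) The vector $X$, truncated to $w$ binary places, can be sampled within total variation $2^{-w}$ in time polynomial in $p$ and $w$.*

Condition (i) says that the design is subgaussian. It gives $\mathbb E\exp\{(X^\top u)^2/(2B^2)\}\le2$, and hence
$$\mathbb P(|X^\top u|\ge v)\le2e^{-v^2/(2B^2)}. \tag{2.1}$$
Condition (ii) is a quantitative form of identifiability. Some nondegeneracy is needed for a lower bound, since a design supported on one line gives a univariate problem.

For examples, let $X$ have independent coordinates drawn from a fixed centered subgaussian law whose density is bounded below on some interval. One coordinate may be replaced by the constant $1$. Condition (i) is then standard.

To check (ii), let $\pi_k$ be the orthonormal polynomials of that law. Their $L^2$ norms on the interval are uniformly bounded. Expansion in Legendre polynomials shows that the absolute coefficients of $\pi_k$ sum to at most $C^k$. As a function of the nonconstant coordinates, $P$ is a combination of at most $(p+1)^j$ products $\prod_i\pi_{\alpha_i}(x_i)$ with $|\alpha|\le j$. Each has weight at most $\|P\|_{L^2(\mu)}$, which proves (ii).

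Multiplying $X$ by $p^{-1/2}$ only changes $B$. Thus $N(0,I_p)$ is regular, and so is the uniform law on $[-p^{-1/2},p^{-1/2}]^p$. The latter satisfies the design assumptions of Jiang and Guntuboyina (2021).

### 2.2 Computation with a certified subproblem

Write $\lambda_i(\beta)=y_ix_i^\top\beta-(x_i^\top\beta)^2/2$. For $\eta>0$, define
$$\Psi_G(\beta)=\frac1n\sum_{i=1}^n\frac{\eta+e^{\lambda_i(\beta)}}{\eta+\int e^{\lambda_i}\,\mathrm dG}-1 .$$

**Algorithm 1: Conditional gradient method with a certified subproblem**

*Input:* the data, a tolerance $\eta$, a step size $\omega$ and a number of steps. Start from $G=\delta_0$, and at each step do the following.

1. Replace the exponentials in the numerators of $\Psi_G$ by Taylor polynomials.
2. Using a decision procedure for polynomial inequalities, find $\beta\in\mathbb B$ with $\Psi_G(\beta)\ge\max_{\mathbb B}\Psi_G-\eta$.
3. Set $G\leftarrow(1-\omega)G+\omega\delta_\beta$.

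*Output:* $(G+\eta\delta_0)/(1+\eta)$.

**Theorem 2.1.** *Suppose Assumption 2.1(i) holds, and fix $a>0$. There is $C=C(a,B)$ such that, for all $n\ge3$ and $p\ge1$, Algorithm 1 can be implemented in time*
$$n^C(p+\log n)^{Cp}$$
*so that, for every $G^*\in\mathcal G$, it returns an $n^{-a}$-NPMLE with probability at least $1-1/n$.*

By comparison, a grid of inverse polynomial mesh has $n^{\Theta(p)}$ points. Algorithm 1 is meant as a complexity bound, and we make no claim about its practical speed.

### 2.3 Bounds on prediction error

The next bound links likelihood to prediction in growing dimension. Its proof uses contraction, as in Rakhlin et al. (2005). Any positive exponent would serve our purpose.

**Proposition 2.1.** *Suppose Assumption 2.1(i) holds, $p\le n$ and $G^*\in\mathcal G$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le C_B(p/n)^{1/6}$ such that*
$$\mathfrak H^2(G,G^*)\le\mathcal L_n(G^*)-\mathcal L_n(G)+\Delta\qquad\text{for all }G\in\mathcal G.$$

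For bounded designs, standard kernel methods predict accurately without fitting a mixing measure.

**Proposition 2.2.** *Suppose $\|X\|\le1$ almost surely. There is a conditional density estimator, computable in time polynomial in $n$ and $p$, whose expected squared Hellinger error is at most $Cn^{-1/5}$ for every $G^*\in\mathcal G$. The constant $C$ is universal.*

## 3 Lower bounds on computation time

### 3.1 The threshold

A *formula of size $m$* is a conjunction of at most $m$ clauses in at most $m$ variables, with at most three literals per clause and three occurrences per variable. The randomized exponential time hypothesis says that 3-SAT has no bounded-error algorithm with running time subexponential in the number of variables. By the sparsification lemma (Impagliazzo et al., 2001) and the usual replacement of variables by copies, it is equivalent to the following.

**Assumption 3.1 (rETH).** *There is $c_0>0$ such that no bounded-error randomized algorithm decides satisfiability of formulas of size $m$ in time $O(2^{c_0m})$.*

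Call a sequence $p=p(n)$ *admissible* if it is nondecreasing, is computable in time polynomial in $n$, and satisfies $p(2n)\le2p(n)$ and $p(n)\le(\log n)^A$ for some $A$ and all large $n$. A mixture estimator *attains error $\epsilon_n$* if, for all large $n$ and every $G^*\in\mathcal G$, its output satisfies $\mathfrak H(\hat G,G^*)\le\epsilon_n$ with probability at least $1/2$.

**Theorem 3.1.** *Assume rETH and a regular design. Let $p(n)$ be admissible with $p\log\log n/\log n\to\infty$.*

*(a) There is $c>0$ such that no mixture estimator running in time $(\log n)^{cp}$ attains error $n^{-a}$, for any fixed $a>0$.*

*(b) No mixture estimator running in time polynomial in $n$ attains error $\exp\{-(\log n)^\gamma\}$, for any fixed $\gamma>1/2$.*

**Corollary 3.1.** *Let the design be regular, let $p(n)$ be admissible, and fix $a>0$. Consider algorithms that, for all large $n$ and every $G^*\in\mathcal G$, return an $n^{-a}$-NPMLE with probability at least $2/3$.*

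*(a) If $p=O(\log n/\log\log n)$, there is such an algorithm running in polynomial time.*

*(b) If $p\log\log n/\log n\to\infty$, there is one running in time $(\log n)^{Cp}$. Under rETH, there is none running in time $(\log n)^{cp}$. Here $c$ and $C$ are positive constants.*

Theorem 3.1 follows from the two propositions below.

### 3.2 Locally simulatable encodings

**Definition 3.1.** An *$(N,J,\ell,s)$-encoding* maps a formula $\Phi$, in polynomial time, to at most $J$ checks on a string $z\in\{0,1\}^N$. Each check reads at most $\ell$ bits and can be evaluated in polynomial time. We require two properties.

- *Soundness.* If some string passes every check, then $\Phi$ is satisfiable.
- *Simulation.* If $\Phi$ is satisfiable, there is a law $\nu$ on the passing strings whose marginal on any prescribed set of at most $s$ bits can be sampled in polynomial time. The sampler is given only $\Phi$ and that set.

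**Proposition 3.1.** *For every integer $D\ge2$ there is a constant $C_D$ such that formulas of size $m$ have encodings with*
$$N,\ J\le C_Dm,\qquad \ell\le C_Dm^{1/D},\qquad s\ge m^{2/D}.$$

The sharp threshold needs two features at once. The length $N$ is linear in $m$, since any unbounded overhead would weaken the threshold by the same factor. The ratio $s/\ell$ is a power of $m$, which lets each coordinate of $\beta$ carry a multiple of $\log m$ bits.

### 3.3 From encodings to regression data

**Proposition 3.2.** *Fix a regular design and an encoding. There is $C_0=C_0(B)$ with the following property. Let $\Phi$ have size $m$ and encoding parameters $(N,J,\ell,s)$. Let $n,p,\kappa,t$ be positive integers with $\kappa\le N\le\kappa p$ and $\kappa t\le s$. Put*
$$d=2^{\kappa+1}\ell,\qquad \epsilon=\exp\Big\{-C_0\,d\Big(\log(pJd)+\frac{\log n}{t}\Big)\Big\}. \tag{3.1}$$
*Suppose a mixture estimator runs in time $T$ on $n$ observations in dimension $p$, and has Hellinger error at most $\epsilon$ with probability at least $1/2$ for every $G^*\in\mathcal G$. Then a fixed randomized procedure, given these parameters and the estimator, decides satisfiability of $\Phi$ with bounded error in time polynomial in $m$, $T$, $n$ and $(p+1)^t$.*

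Here $\kappa$ is the number of bits per coordinate. Moments up to degree $t$ suffice to generate the data, and moments up to degree $d$ certify that the checks are passed.

## 4 Gaussian location mixtures

Suppose instead that we observe $n$ independent copies of $\beta+\xi$, where $\beta\sim G^*\in\mathcal G$ and $\xi\sim N(0,I_p)$ are independent. Define $\mathcal L_n$ and $\mathfrak H$ from the density of this sum.

**Theorem 4.1.** *For admissible sequences with $p\le(\log n)^{3/2}$, Theorem 3.1 and Corollary 3.1 hold for Gaussian location mixtures, with the design assumption omitted.*

Under rETH, the multivariate Kiefer–Wolfowitz estimator over the unit ball thus has the same computational threshold.

## 5 Conclusions

Under rETH, for regular designs and admissible dimensions, an approximate NPMLE is computable in polynomial time up to $p\asymp\log n/\log\log n$. Beyond that order it costs $(\log n)^{\Theta(p)}$. A different subproblem solver, a data-driven choice of support points or a generative representation of the mixing measure cannot remove this cost while keeping a uniform polynomial rate.

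The lower bound is a worst case over $G^*$. Our hard measures place many atoms in a small cube, so the result is consistent with good performance on a few separated components.

Two questions remain open. One is the exact cost when $p$ exceeds every power of $\log n$. The other is whether Theorem 3.1(b) holds for all $\gamma>0$.

## Appendix A Algorithm convergence

We use Theorem 1.1 of Renegar (1992). It decides the feasibility of $h$ polynomial inequalities of degree at most $k\ge2$ in $p$ real variables, with $w$-bit integer coefficients, in time $w^{O(1)}(hk)^{O(p)}$. The outer iteration is analyzed as in Jaggi (2013).

*Proof of Theorem 2.1.* By (2.1) and a union bound, with probability at least $1-1/n$ we have $y_i^2\le C\log n$ and $\|x_i\|^2\le Cp\log(np)$ for all $i$. We work on this event; otherwise the algorithm is stopped at its time limit. Since $\lambda_i\le y_i^2/2$, there are known integers $M=n^{O(1)}$ and $H=(p+\log n)^{O(1)}$ with
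$$e^{\lambda_i}\le M,\qquad|\lambda_i|\le H,\qquad\|\nabla\lambda_i\|\le H\qquad\text{on }\mathbb B. \tag{A.1}$$
Take a power of two $\eta\in(n^{-a}/8,n^{-a}/4]$, and set $\omega=\eta^3/M^2$.

*Outer iteration.* Let $F(G)=n^{-1}\sum_i\log(\eta+\int e^{\lambda_i}\mathrm dG)$. By concavity, $\sup_{\mathcal G}F-F(G)\le\max_{\mathbb B}\Psi_G$. Along the segment from $G$ to $\delta_\beta$, the initial derivative of $F$ is $\Psi_G(\beta)$ and the second derivative is at least $-M^2/\eta^2$. The gap $e_k=\sup F-F(G_k)$ therefore satisfies
$$e_{k+1}\le(1-\omega)e_k+\omega\eta+\frac{\omega^2M^2}{2\eta^2}\le(1-\omega)e_k+2\omega\eta .$$
Since $e_0\le\log(2M)$, we have $e_k\le3\eta$ after $n^{O(1)}$ steps.

The output $\hat G$ satisfies $\mathcal L_n(\hat G)-\mathcal L_n(\delta_0)=F(G_k)-\log(1+\eta)$. Every $G\in\mathcal G$ satisfies $\mathcal L_n(G)-\mathcal L_n(\delta_0)\le F(G)$. Hence $\hat G$ is a $4\eta$-NPMLE.

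*Subproblem.* Let $K=\lceil e^2H+\log(10/\eta^2)\rceil$. On $[-H,H]$, the degree-$K$ Taylor polynomial of the exponential has error at most
$$\sum_{j>K}(eH/j)^j\le e^{-K}\le\eta^2/10.$$
Substitute it into the numerators of $\Psi_G$, and compute the coefficients to $(p+\log n)^{O(1)}$ bits. This gives a rational polynomial $\tilde\Psi$ of degree at most $2K$ that is within $\eta/5$ of $\Psi_G$ on $\mathbb B$.

By bisection and Renegar's procedure, find a level $v$ with $0\le\max_{\mathbb B}\tilde\Psi-v\le\eta/5$. Then bisect the coordinates, always keeping a box that meets $\mathbb B\cap\{\tilde\Psi\ge v\}$, until its diameter is at most $\eta^2/(5MH)$. Each query has at most $2p+2$ inequalities.

The point of the final box nearest the origin is rational and lies in $\mathbb B$. Since $\Psi_G$ is $(MH/\eta)$-Lipschitz on $\mathbb B$, its value there is within $4\eta/5$ of the maximum. The total cost is $n^{O(1)}(pK)^{O(p)}$. □

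## Appendix B Hellinger accuracy

*Proof of Proposition 2.1.* Write $P=P_{G^*}$ and $f^*=f^{G^*}$, and let $P_n$ be the empirical measure. For $\delta>0$, the inequality $\log u\ge2(1-u^{-1/2})$ gives
$$P\log\frac{f^*}{f^G+\delta}\ge\mathfrak H^2(G,G^*)-2\sqrt\delta\iint\sqrt{f^*}\,\mathrm dy\,\mathrm d\mu .$$
By Cauchy–Schwarz, the last integral is at most $\{\pi\,\mathbb E(1+Y^2)\}^{1/2}\le C$. Since $P_n\log(f^G+\delta)\ge\mathcal L_n(G)$, the claimed inequality holds with
$$\Delta=C\sqrt\delta+|(P_n-P)\log f^*|+\sup_{G\in\mathcal G}\big|(P_n-P)\log(1+f^G/\delta)\big|.$$

Jensen's inequality gives $0\le-\log f_x^*(y)\le1+\frac12\int(y-x^\top\beta)^2\mathrm dG^*$. So $\log f^*$ has bounded variance, and the second term has mean $O(n^{-1/2})$.

For the third term, use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). Contract first with the $\delta^{-1}$-Lipschitz map $u\mapsto\log(1+u/\delta)$ on $[0,\infty)$. The resulting process is linear in $G$, so it suffices to consider point masses. Contract again with $u\mapsto\phi(y_i-u)-\phi(y_i)$. With independent signs $\varepsilon_i$, the mean of the third term is at most
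$$\frac4\delta\,\mathbb E\sup_{\beta\in\mathbb B}\Big|\frac1n\sum_i\varepsilon_i\phi(y_i-x_i^\top\beta)\Big|\le\frac C\delta\Big(n^{-1/2}+\mathbb E\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|\Big)\le\frac{C}{\delta}\sqrt{\frac pn}.$$
Take $\delta=(p/n)^{1/3}$. □

*Proof of Proposition 2.2.* Let $h_j=\mathrm{He}_j/\sqrt{j!}$ and $\theta_j=\int\beta^{\otimes j}\mathrm dG^*/\sqrt{j!}$, so that $\|\theta_j\|^2\le1/j!$. Then
$$f^*_x(y)=\phi(y)\sum_{j\ge0}g_j(x)h_j(y),\qquad g_j(x)=\langle\theta_j,x^{\otimes j}\rangle=\mathbb E[h_j(Y)\mid X=x].$$
The identity $\mathrm{He}_j(\theta+z)=\sum_k\binom jk\theta^k\mathrm{He}_{j-k}(z)$ gives $\mathbb Eh_j(Y)^2\le\sum_k\binom jk/k!\le e^{2\sqrt j}$.

For $1\le j\le\lceil\log n\rceil$, regress $h_j(Y)$ on $X^{\otimes j}$ by averaged projected stochastic gradient descent over the unit ball. For a convex loss whose stochastic gradients have second moment at most $v^2$, this method has expected excess risk $O(v/\sqrt n)$ (Nemirovski et al., 2009). Hence $\mathbb E\|\hat g_j-g_j\|^2_{L^2(\mu)}\le Ce^{\sqrt j}/\sqrt n$. The iterates are linear combinations of the $x_i^{\otimes j}$, so the computation needs only the inner products $(x_i^\top x_k)^j$.

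Set $\hat g_0=1$ and $\tilde f_x=\phi\sum_{j\le\lceil\log n\rceil}\hat g_j(x)h_j$, which integrates to one. By orthonormality and Cauchy–Schwarz, its expected $L^1$ error is at most $n^{-1/4+o(1)}$. Passing to the normalized positive part at most doubles this error. Finally, squared Hellinger distance is at most $L^1$ distance. □

## Appendix C Construction of the encodings

Throughout this appendix, $\mathbb F$ is the field with 256 elements, and products of vectors are taken coordinatewise. We first record a version of the secret sharing scheme of Chen and Cramer (2006).

**Lemma C.1.** *Given $b\ge1$, one can construct in polynomial time an integer $L\le265b$, a subspace $\mathcal C\subseteq\mathbb F^L$ containing the all-ones vector $\mathbf 1$, and a linear map $Q:\mathbb F^L\to\mathbb F^b$ such that:*

*(i) $Q\mathbf 1=\mathbf 1$, and $Q(c_1c_2c_3c_4)=(Qc_1)(Qc_2)(Qc_3)(Qc_4)$ for all $c_1,\dots,c_4\in\mathcal C$;*

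*(ii) for every $I\subseteq[L]$ with $|I|\le b$, the map $c\mapsto(Qc,c|_I)$ sends $\mathcal C$ onto $\mathbb F^b\times\mathbb F^I$.*

*Proof.* For each $i\ge1$, the tower of Garcia and Stichtenoth (1996) contains a function field over $\mathbb F$ of genus at most $16^i$. It has a rational place $P_\infty$ and at least $15\cdot16^i$ other rational places. Let $V_e$ be the space of functions with no pole outside $P_\infty$ and pole order at most $e$ there. The evaluations of a basis of $V_e$ at these other places can be computed in time polynomial in $16^i$ (Shum et al., 2001).

Let $g=16^i$ be the smallest such power with $g\ge2b$, so that $g\le32b$. Put $e=2g+2b$ and $L=4e+1$. Then $L\le265b$ and $L+b\le15g$, so we can choose $L+b$ of the other places. Let $\mathcal C$ consist of the evaluations of $V_e$ at the first $L$ of them.

Since $L>4e$, a function in $V_{4e}$ is determined by its values at those $L$ places. Let $Q$ send these values to the values at the remaining $b$ places, and extend it linearly to $\mathbb F^L$. This gives (i).

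Since $e-2b\ge2g-1$, the Riemann–Roch theorem shows that evaluation of $V_e$ at any $2b$ or fewer of the places is onto. This gives (ii). □

A *line in direction $k$* in a $D$-dimensional array is a set of cells obtained by fixing all coordinates except the $k$th.

*Proof of Proposition 3.1.* We express the formula by equations along lines, secret-share their solution, and then store each line separately.

**Step 1: equations along lines.** Let $b$ be the smallest multiple of 3 with $b^D\ge3m$. Partition $[b]^D$ into triples, each contained in a line in direction 1.

Give each variable its own triple, and place its occurrences in distinct cells of that triple. In a second placement, do the same for each clause and its literals. Choose a permutation $\pi$ of $[b]^D$ that takes the first position of every occurrence to its second position.

We can write $\pi=\pi_{2D-1}\circ\cdots\circ\pi_1$, where each $\pi_k$ moves cells along a single direction. This is the classical routing argument (Baumslag and Annexstein, 1991), which we recall. For each cell $i$, join the direction-1 line of $i$ to that of $\pi(i)$. This gives a $b$-regular bipartite multigraph, which has a proper edge coloring with $b$ colors. Move each cell along direction 1 to the hyperplane indexed by its color. Route within all these hyperplanes simultaneously, by induction, and finish along direction 1. The decomposition takes polynomial time.

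Introduce arrays $W=(W_0,\dots,W_{2D-1})$ in $\mathbb F^{[b]^D}$ and impose the following equations:

- $W_0$ is constant on each triple.
- $W_k(\pi_k(i))=W_{k-1}(i)$ for all $k\ge1$ and all $i$.
- For each clause, $\prod_i(W_{2D-1}(i)-v_i)=0$. The product runs over the cells of its literals, and $v_i\in\{0,1\}$ is the value that satisfies the literal.

A satisfying assignment gives a solution. Conversely, given a solution, declare a variable true exactly when its value is $1$. Every clause is then satisfied.

The equations form $2D+1$ *families*. A family has a fixed direction and assigns to each cell $i$ one equation $E_i(W)=0$, possibly trivial. The polynomial $E_i$ has degree at most three and involves only entries on the line through $i$ in that direction.

**Step 2: shared arrays.** Take $L,\mathcal C,Q$ from Lemma C.1, and write $Q_l$ for $Q$ applied along direction $l$. Introduce arrays $U=(U_0,\dots,U_{2D-1})$ in $\mathbb F^{[L]^D}$. Require all their lines to lie in $\mathcal C$, that is, $U_k\in\mathcal C^{\otimes D}$. They represent $W_k=Q_1\cdots Q_DU_k$.

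Consider one family. By symmetry of notation, suppose its direction is $D$, and put $Q'=Q_1\cdots Q_{D-1}$. Write cells as $(i',j)$, and expand
$$E_{(i',j)}(W)=\sum_\rho e_{j,\rho}(i')\,\rho\big(W(i',\cdot)\big),$$
where $\rho$ ranges over monomials of degree at most three in $2Db$ variables. Choose $\hat e_{j,\rho}\in\mathcal C^{\otimes(D-1)}$ with $Q'\hat e_{j,\rho}=e_{j,\rho}$. For $u'\in[L]^{D-1}$ and $j\in[b]$, define
$$\mathcal E(U)(u',j)=\sum_\rho\hat e_{j,\rho}(u')\,\rho\big((Q_DU)(u',\cdot)\big).$$
This entry depends only on the line $(u',\cdot)$ of $U$.

Each slice $(Q_DU_k)(\cdot,j)$ lies in $\mathcal C^{\otimes(D-1)}$, and Lemma C.1(i) extends to tensor powers by multilinearity. Padding short products with $\mathbf 1$, we obtain
$$Q'\mathcal E(U)=(E_i(W))_{i\in[b]^D}. \tag{C.1}$$

For this family, introduce arrays $R_1,\dots,R_{D-1}\in\mathbb F^{[L]^D}$. With $E=\mathcal E(U)$, require
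$$Q_lR_l=0\quad(1\le l<D),\qquad Q_D(R_1+\dots+R_{D-1})=E. \tag{C.2}$$
Every scalar equation here concerns a single line.

The system (C.2) implies $Q'E=0$. Conversely, suppose $Q'E=0$. Let $S$ be a linear right inverse of $Q$, let $S_l$ be $S$ applied along direction $l$, and put $\Pi_l=S_lQ_l$. Then
$$R_l=S_D\,\Pi_1\cdots\Pi_{l-1}(\mathrm{id}-\Pi_l)E \tag{C.3}$$
solves (C.2). Indeed, operators in different directions commute and $Q_l(\mathrm{id}-\Pi_l)=0$. Also, $Q_D\sum_lR_l$ telescopes to $E-\Pi_1\cdots\Pi_{D-1}E=E$.

By (C.1), the conditions on $U$ and on the arrays $R$ of all the families can be met exactly when $\Phi$ is satisfiable.

If $\Phi$ is satisfiable, fix a solution $W$ and define the *honest law* as follows. Draw $U$ uniformly among the arrays in $\mathcal C^{\otimes D}$ representing $W$. Then, independently for each family, draw a uniform solution of (C.2).

**Step 3: simulation on hyperplanes.** Let $I\subseteq[L]$ with $|I|\le b$, and let $\Omega_I$ be the set of cells having some coordinate in $I$. We claim that the honest law restricted to $\Omega_I$ can be sampled without $W$.

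By Lemma C.1(ii), we can choose the right inverse $S$ so that its values lie in $\mathcal C$ and vanish on $I$. The simulator draws $U^\circ$ uniformly among the arrays in $\mathcal C^{\otimes D}$ representing zero. For each family it forms
$$E^\circ=\mathcal E(U^\circ)-\Pi_1\cdots\Pi_{D-1}\mathcal E(U^\circ),$$
which satisfies $Q'E^\circ=0$. It then draws a uniform solution $R^\circ$ of (C.2) with right side $E^\circ$. All of this is linear algebra of polynomial size.

To prove the claim, we couple the two laws. Put $U=U^\circ+S_1\cdots S_DW$. Then $U$ has the honest law and agrees with $U^\circ$ on $\Omega_I$.

If $u'$ has a coordinate in $I$, the whole line $(u',\cdot)$ lies in $\Omega_I$. For such $u'$,
$$\mathcal E(U)(u',\cdot)=\mathcal E(U^\circ)(u',\cdot)=E^\circ(u',\cdot).$$
So $E=\mathcal E(U)-E^\circ$ vanishes at all these $u'$, and $Q'E=0$ by (C.1).

Each $\Pi_l$ preserves this vanishing, and the image of $S_D$ vanishes when the last coordinate is in $I$. The solution (C.3) for this $E$ therefore vanishes on $\Omega_I$. Adding it to $R^\circ$ gives a uniform solution of (C.2) with right side $\mathcal E(U)$, and changes nothing on $\Omega_I$. Doing this for every family proves the claim.

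**Step 4: the string.** There are $k=2D+(2D+1)(D-1)$ arrays in all. For each of the $DL^{D-1}$ lines $\lambda$, let $v_\lambda\in\mathbb F^{kL}$ list their entries on $\lambda$. Apply Lemma C.1 with $kL$ in place of $b$ to get a map $\tilde Q:\mathbb F^{\tilde L}\to\mathbb F^{kL}$.

The string $z$ consists of one block $z_\lambda\in\mathbb F^{\tilde L}$ per line, written with eight bits per symbol. The block represents $v_\lambda=\tilde Qz_\lambda$. There are two kinds of checks:

- For each cell, check that the $D$ lines through it assign it the same entries.
- For each line, check the conditions of Step 2 that concern that line.

Thus $N,J=O_D(L^D)=O_D(m)$ and $\ell\le8D\tilde L=O_D(m^{1/D})$. Soundness follows from Steps 1 and 2.

To define $\nu$, draw the arrays from the honest law. Then draw each $z_\lambda$ independently and uniformly from $\tilde Q^{-1}(v_\lambda)$.

Consider a set of at most $b^2$ bits. Call a line *open* if the set meets more than $b$ symbols of its block. Since $b\le kL$, Lemma C.1(ii) shows that the symbols met in the other blocks are uniform, and independent of the arrays and the open blocks.

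There are at most $b$ open lines. Form $I$ by taking one fixed coordinate of each, which is possible because $D\ge2$. All open lines then lie in $\Omega_I$. Step 3 samples their contents, and their blocks can be sampled from those contents. Hence $s\ge b^2\ge m^{2/D}$. □

## Appendix D The reduction

The first lemma generates data from low-order marginals of the mixing measure. It uses the Hermite expansion familiar from moment matching arguments (see Wu and Yang, 2020).

**Lemma D.1.** *Let the design be regular. Let $G$ be supported on $[0,r/p]^p$, where $Br\le\frac12(1000n)^{-1/t}$. Suppose the marginal of $G$ on any $t$ or fewer coordinates can be sampled. Then $n$ observations from $P_G$, to $w$ binary places, can be generated within total variation $1/10$. The time and the number of calls to the sampler are polynomial in $n$, $w$ and $(p+1)^t$.*

*Proof.* Put $\delta=1/(1000n)$ and $P_0=\mu\otimes N(0,1)$. All norms in this proof are under $P_0$. With $m_\alpha=\int\beta^\alpha\mathrm dG$,
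$$g(x,y):=\frac{\mathrm dP_G}{\mathrm dP_0}=\sum_{j\ge0}\frac{\mathrm{He}_j(y)}{j!}\sum_{|\alpha|=j}\binom j\alpha m_\alpha x^\alpha .$$
Hölder's inequality and Assumption 2.1(i) give $\|x^\alpha\|_2\le B^j\sqrt{j!}$ for $|\alpha|=j$. Also $|m_\alpha|\le(r/p)^j$ and $\sum_{|\alpha|=j}\binom j\alpha=p^j$. So the $j$th term has $L^2$ norm at most $(Br)^j$. It follows that $\|g\|_2\le2$, and that the terms with $j>t$ have total norm at most $(Br)^t\le\delta$.

Each $m_\alpha$ with $|\alpha|\le t$ involves at most $t$ coordinates. Estimate it from $\delta^{-2}$ draws, which gives mean absolute error at most $\delta(r/p)^{|\alpha|}$. Let $\hat g$ be the series truncated at $t$, with these estimates inserted. The same bounds give $\mathbb E\|\hat g-g\|_2\le3\delta$.

Let $\bar g$ be $\hat g$ clipped to $[0,1/\delta]$. Since $(g-1/\delta)_+\le\delta g^2/4$, we have $\mathbb E\|\bar g-g\|_1\le4\delta$.

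Propose points from $P_0$ and accept each with probability $\delta\bar g$. Given $\bar g$, the law of an accepted point is within total variation $\|\bar g-g\|_1$ of $P_G$. Allow at most $\delta^{-2}$ proposals per observation. Except with probability $8\delta$, we have $\int\bar g\,\mathrm dP_0\ge1/2$. In that case the proposals for a given observation all fail with probability at most $e^{-1/(2\delta)}\le\delta$. The total error is at most $5n\delta+8\delta<1/20$.

It remains to account for finite precision. The function $\bar g$ is a clipped polynomial of degree at most $2t$, and the proposals satisfy the tail bound (2.1). By Assumption 2.1(iii), working with polynomially many digits adds at most $1/20$ to the error. □

The second lemma recovers moments from predictions, without any support restriction on the estimate.

**Lemma D.2.** *Let the design be regular. There is $K=K(B)$ with the following property. Let $d\ge1$, $\Lambda\ge\max(2p,d)$ and $G^*\in\mathcal G$. If a probability measure $\hat G$ on $\mathbb R^p$ satisfies $\mathfrak H(\hat G,G^*)\le\Lambda^{-Kd}$, then there is a probability measure $G'$ with $\mathrm{TV}(\hat G,G')\le1/4$ and*
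$$\Big|\int\beta^\alpha\,\mathrm d(G'-G^*)\Big|\le\Lambda^{-6d}\qquad\text{for all }|\alpha|\le d.$$

*Proof.* Constants $C,C_1,C_2,C_3$ depend only on $B$. Put $\epsilon=\Lambda^{-Kd}$.

We first truncate $\hat G$. For a unit vector $u$, Assumption 2.1(ii) gives $\mathbb E(X^\top u)^2\ge\Lambda^{-2B-1}$, while $\mathbb E(X^\top u)^4\le2B^4$. By the Paley–Zygmund inequality,
$$\mathbb P(|X^\top u|\ge\Lambda^{-C_1})\ge\Lambda^{-C_1}.$$
Let $v=B\sqrt{8\log(4/\epsilon)}$ and $\tau=\Lambda^{C_1}v$. By (2.1), $P_{G^*}(|Y|\ge v)\le\epsilon$, and so $P_{\hat G}(|Y|\ge v)\le2\epsilon$.

If $\|\beta\|>\tau$, then $|X^\top\beta+Z|\ge v$ with probability at least $\Lambda^{-C_1}/2$. Hence $\hat G(\|\beta\|>\tau)\le4\Lambda^{C_1}\epsilon$, which is at most $1/4$ for large $K$. Let $G'$ be obtained by moving this mass to the origin. Then
$$\mathrm{TV}(P_{G'},P_{G^*})\le\epsilon':=5\Lambda^{C_1}\epsilon.$$

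For $1\le j\le d$, define
$$P_j(x)=\int(x^\top\beta)^j\,\mathrm d(G'-G^*),\qquad \Theta=P_j(X)\,\mathrm{He}_j(Y).$$
Conditioning on $X$ and applying Cauchy–Schwarz,
$$\|P_j\|_{L^2(\mu)}^2=\mathbb E_{G'}\Theta-\mathbb E_{G^*}\Theta\le(2\epsilon')^{1/2}\big(\mathbb E_{G'}\Theta^2+\mathbb E_{G^*}\Theta^2\big)^{1/2}.$$
Both measures are supported in the ball of radius $\tau\ge1$. By Assumption 2.1(i) and the formula $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iZ)^j$, each factor of $\Theta$ has $L^4$ norm at most $(C\tau\sqrt j)^j$ under either law. Therefore
$$\|P_j\|_{L^2(\mu)}\le(\epsilon')^{1/4}(C\tau\sqrt d)^d.$$

The coefficient of $x^\alpha$ in $P_j$ is $\binom j\alpha\int\beta^\alpha\mathrm d(G'-G^*)$. Also $v\le C\sqrt K\Lambda$. By Assumption 2.1(ii), each moment difference is at most
$$\epsilon^{1/4}(\Lambda^{C_2}v)^d\le\big(\sqrt K\,\Lambda^{C_3-K/4}\big)^d .$$
Since $\Lambda\ge2$, this is at most $\Lambda^{-6d}$ for large $K$. □

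*Proof of Proposition 3.2.* Let $r$ be the largest power of $1/2$ with $Br\le\frac12(1000n)^{-1/t}$. Put
$$q=2^\kappa,\qquad h=\frac r{pq},\qquad\Lambda=\max(2p,J,d,1/r).$$
Then $1/h\le\Lambda^3$. For large $C_0$, the error in (3.1) is at most $\Lambda^{-Kd}$, with $K$ from Lemma D.2.

Pad a string $z\in\{0,1\}^N$ with zeros to length $\kappa p$. Read it as a vector $a(z)\in\{0,\dots,q-1\}^p$, using $\kappa$ bits per coordinate. In the other direction, *decode* $\beta\in\mathbb R^p$ by rounding each $\beta_j/h$ to a nearest element of $\{0,\dots,q-1\}$ and reading the first $N$ bits.

The procedure is as follows.

1. Run the generator of Lemma D.1, using the simulator of the encoding to supply marginals of $h\,a(z)$. This is allowed because $t$ coordinates involve at most $\kappa t\le s$ bits.
2. Run the estimator on the generated data, obtaining $\hat G$. It reads at most $T$ digits.
3. Draw $\beta\sim\hat G$ and decode it. Accept if the resulting string passes every check.

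Each stage is stopped at its time limit. By soundness, an unsatisfiable formula is never accepted.

Suppose $\Phi$ is satisfiable, and let $G^*$ be the law of $h\,a(z)$ for $z\sim\nu$. It is supported on $[0,r/p]^p\subseteq\mathbb B$. By Lemma D.1, we have $\mathfrak H(\hat G,G^*)\le\Lambda^{-Kd}$ with probability at least $1/2-1/10$. We show that on this event a draw from $\hat G$ decodes to a passing string with probability at least $1/2$.

For $c\in\{0,\dots,q-1\}$, put
$$\chi_c(u)=\prod_{c'\in\{0,\dots,q-1\}\setminus\{c\}}2(u-c').$$
This polynomial vanishes at the other grid points, and $|\chi_c(u)|\ge1$ whenever $u$ rounds to $c$. Each check depends on a set $\Sigma$ of at most $\ell$ coordinates. Define
$$V(\beta)=\sum_{\text{checks}}\ \sum_{(c_j)_{j\in\Sigma}\text{ failing the check}}\ \prod_{j\in\Sigma}\chi_{c_j}(\beta_j/h)^2 .$$
Then $V\ge0$ everywhere, $V=0$ on the support of $G^*$, and $V(\beta)\ge1$ whenever $\beta$ decodes to a failing string.

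The degree of $V$ is at most $d=2q\ell$. The sum of its absolute coefficients is at most
$$Jq^\ell(2q/h)^{2(q-1)\ell}\le J(2q/h)^d\le\Lambda^{5d}.$$
With $G'$ from Lemma D.2, it follows that $\int V\,\mathrm dG'\le\Lambda^{-d}\le1/4$. So a draw from $G'$ fails with probability at most $1/4$, and a draw from $\hat G$ fails with probability at most $1/2$.

A satisfiable formula is therefore accepted with probability at least $1/5$, up to negligible error in sampling rational weights. A constant number of repetitions completes the proof. □

*Proof of Theorem 3.1.* In each part we assume that the estimator exists and decide formulas of every large size $m$.

(a) Fix an integer $D\ge2(A+1)$, and use Proposition 3.1 with $C_D\ge1$. Put $C_1=3DC_D$. Let $n\ge4$ be the smallest power of two with $p(n)\log\log n\ge C_1m$. For large $m$, admissibility and the growth assumption give
$$C_1m\le p\log\log n\le4C_1m,\qquad\log n=o(m),\qquad m\le(\log n)^{A+1}.$$
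In particular, $p\ge C_1m/\log m$, and $b_0:=m^{1/D}\le(\log n)^{1/2}$. Take
$$\kappa=\lfloor\tfrac12\log_2b_0\rfloor,\qquad t=\lfloor b_0^2/\kappa\rfloor .$$
For large $m$ we have $\kappa\ge(\log m)/(3D)$, so $\kappa p\ge C_Dm\ge N$. Also $\kappa t\le s$ and $d=O(b_0^{3/2})$. The error in (3.1) satisfies
$$\log(1/\epsilon)=O\big(b_0^{3/2}\log m+\kappa\,b_0^{-1/2}\log n\big)=o(\log n).$$
Thus $n^{-a}\le\epsilon$ for large $m$, whatever the fixed value of $a$, and Proposition 3.2 applies.

We have $t\log(p+1)=O(b_0^2)=o(m)$ and $T=(\log n)^{cp}\le e^{4cC_1m}$. Satisfiability is therefore decided in time $\exp\{C_2cm+o(m)\}$, where $C_2$ depends only on $A$ and the design. For small $c$, this contradicts rETH.

(b) We may assume $\gamma<1$. Use Proposition 3.1 with $D=2$, and fix $\zeta>0$ with $1/2+2\zeta<\gamma$. For a small constant $\delta>0$, take
$$n=2^{\lceil\delta m\rceil},\qquad\kappa=\lfloor\zeta\log_2m\rfloor,\qquad t=\lfloor m^{1-\zeta}\rfloor .$$
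The growth assumption gives $\kappa p/m\to\infty$, so $\kappa p\ge N$ for large $m$. Also $\kappa t\le m\le s$, $\log p=O(\log m)$ and $d=O(m^{1/2+\zeta})$. Hence
$$\log(1/\epsilon)=O(m^{1/2+2\zeta})=o\big((\log n)^\gamma\big),$$
and Proposition 3.2 applies. Since $T=n^{O(1)}$ and $(p+1)^t=2^{o(m)}$, the total time is $2^{C_3\delta m+o(m)}$, with $C_3$ independent of $\delta$. For small $\delta$, this contradicts rETH. □

*Proof of Corollary 3.1.* For admissible $p$, the time bound in Theorem 2.1 is $\exp\{O(\log n+p\log\log n)\}$. This gives both upper bounds.

Suppose an algorithm returns an $n^{-a}$-NPMLE with probability at least $2/3$. By Proposition 2.1 and Markov's inequality, with probability at least $1/2$ its output satisfies
$$\mathfrak H^2(\hat G,G^*)\le n^{-a}+6C_B(p/n)^{1/6}.$$
It therefore attains error $n^{-a'}$ for some $a'>0$, and Theorem 3.1(a) applies. □

## Appendix E Gaussian location mixtures

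*Proof of Theorem 4.1.* The model entered the preceding proofs only through Theorem 2.1, Proposition 2.1 and Lemmas D.1 and D.2. We give the replacement for each.

Write $O=\beta+\xi$ for an observation. Its density relative to $N(0,I_p)$ is
$$g_G(o)=\int e^{o^\top\beta-\|\beta\|^2/2}\,\mathrm dG(\beta).$$
Put $\rho=C(\log n)^{3/4}$. Since $p\le(\log n)^{3/2}$, Gaussian concentration gives $\mathbb P(\|O\|>\rho)\le n^{-2}$ for a suitable $C$.

*Computation.* Use $\lambda_i(\beta)=o_i^\top\beta-\|\beta\|^2/2$. These quadratics vanish at the origin, and they satisfy (A.1) when all $\|o_i\|\le\rho$. The rest of Appendix A is unchanged.

*Accuracy.* We have $|\log g_G(o)|\le\|o\|+1$. On $\{\|o\|\le\rho\}$, apply symmetrization and two contractions as in Appendix B, now to the logarithm and the exponential. Their Lipschitz constants on the relevant ranges are at most $e^{\rho+1}$. This gives
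$$\mathbb E\sup_{G\in\mathcal G}|(P_n-P)\log g_G|\le\frac{Ce^{2\rho}(\rho+1)}{\sqrt n}+2\,\mathbb E\big[(\|O\|+1)\mathbf 1\{\|O\|>\rho\}\big]=n^{-1/2+o(1)}.$$
Squared Hellinger distance is at most Kullback–Leibler divergence. So Proposition 2.1 holds with $\mathbb E\Delta\le n^{-1/2+o(1)}$.

*Simulation.* Use the expansion $g_G(o)=\sum_\alpha m_\alpha\prod_i\mathrm{He}_{\alpha_i}(o_i)/\alpha_i!$. Each product has $L^2$ norm at most one under $N(0,I_p)$, and there are at most $p^j$ indices with $|\alpha|=j$. All bounds in Lemma D.1 therefore hold with $P_0=N(0,I_p)$.

*Moment recovery.* Draw $X$ uniformly from $[-p^{-1/2},p^{-1/2}]^p$ and $Z'\sim N(0,1)$, independently of each other and of $O$. Set
$$Y=X^\top O+(1-\|X\|^2)^{1/2}Z'.$$
Then $(X,Y)$ follows (1.1) with the same mixing measure and a regular design. Hellinger distance cannot increase under this randomization, so Lemma D.2 holds for location mixtures.

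With these four replacements, the proofs of Proposition 3.2, Theorem 3.1 and Corollary 3.1 apply as written. □
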